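# Model Predictive Control for Tracking Unbounded References With Polynomial Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines which unbounded references of a linear exosystem can be tracked under constraints when the reference may switch at any time. The plant is linear and stabilizable, the constraints are polyhedral with bounded inputs, and tracking means convergence to the steady state given by a fixed solution of the regulator equations. No controller can follow an exponentially growing reference and also recover from every switch. Polynomial growth of any degree, with any frequencies, is handled by model predictive control (MPC) with one quadratic program of fixed size per step. The controller covers all admissible references, up to an arbitrarily small prescribed shrinkage. Its offset cost penalizes finite differences of the reference error, highest order first. For two-sided constraints, after a normalization of the model, a fixed horizon covers any prescribed fraction of the largest possible domain of attraction, and a prefilter makes the switching time optimal up to a constant factor. The usual quadratic offset cost is shown to fail on a triple integrator for every horizon and almost every weight.

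## I. Introduction

Model predictive control enforces constraints by solving a finite-horizon problem at each step. Its stability is normally proved by showing that the optimal cost decreases [2]. To keep the problem feasible when the reference changes abruptly, one adds an artificial reference as a decision variable, together with an offset cost that pulls it toward the true reference. This method is established for constant [3], periodic [4], [5] and harmonic references; see the survey [6].

Han, Hou, Zhang, Shi and Zhao [1] extended the method to bounded references generated by $r(t+1)=Sr(t)$, and named unbounded references as a topic for future work. Their offset weight $T\succ0$ satisfies $S'TS=T$. Such a weight exists only if all references are bounded, so even ramps are excluded. The later work [7] concerns periodic references. Among MPC schemes for more general reference dynamics, [8] assumes recursive feasibility, and [9] does not secure it under switches.

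The difficulty is already present in the stabilization of integrator chains with bounded inputs. Global stabilization is possible by nested saturations [12], [13], and [14] characterizes stabilizability under additional state constraints. However, the predictive controller of [10] needs a horizon that depends on the initial state, while the fixed-horizon controller of [11] excludes Jordan blocks on the unit circle. Section V shows that, for a triple integrator, no function of at least linear and at most quadratic growth can decrease along all closed-loop trajectories. A quadratic program therefore needs a different convergence argument.

This article gives such an argument for stabilizable linear plants with polyhedral constraints and bounded inputs. The contributions are as follows.

- For every $S$ with spectrum on the unit circle and every horizon, a quadratic program of fixed size remains feasible under arbitrary switches. It tracks all admissible references, up to an arbitrarily small prescribed shrinkage. Jordan blocks, irrational frequencies and one-sided state constraints are allowed (Theorems 1 and 2).
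- Polynomial growth is the exact threshold. Beyond it, no causal controller can cope with switches (Theorem 2).
- Suppose that the constraints are two-sided and the exosystem contains the undamped plant motions that they leave free. Then a fixed horizon attains any prescribed fraction of the maximal domain of attraction, which may be unbounded. With a prefilter, switching takes at most a constant multiple of the minimum time (Theorem 3).

Several ingredients come from earlier work. Treating the highest derivative first is the principle of nested saturations [12], [13]. Exact-penalty offset costs appear in [16], and weights that encode priorities appear in [17]. The counterexample in Section V is a discrete-time form of Fuller's instability [15].

Section II states the problem. Section III presents and analyzes the controller. Section IV constructs the terminal constraint and proves the optimality results. Section V gives two examples, and Section VI concludes.

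**Notation.** The transpose of $M$ is $M'$, and $\|x\|_Q^2=x'Qx$. The Euclidean norm is $\|\cdot\|$, with unit ball $\mathbb B$. The 1-norm and its induced matrix norm are $\|\cdot\|_1$. The letter $\kappa$ denotes constants that may change from line to line. These constants and all $O(1)$ bounds are independent of time, state and reference.

## II. Problem Formulation and Preliminaries

The plant and its constraints are

$$x(t+1)=Ax(t)+Bu(t),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$

$$w(t)=\begin{bmatrix}x(t)\\u(t)\end{bmatrix}\in\mathcal Z=\{w\mid h_i'w\le1,\ i=1,\dots,l\}. \tag{2}$$

The polyhedron $\mathcal Z$ may be unbounded. The reference $r\in\mathbb R^q$ obeys

$$r(t+1)=Sr(t), \tag{3}$$

except at switching times, which are not known in advance. The tracking error is $e=Cx-Q^er$. We make the following assumptions.

**(A1)** $x$ and $r$ are measured, and $K$ is such that $A_{\rm cl}=A+BK$ is Schur.

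**(A2)** Both $u$ and the distance from $x$ to $\operatorname{im}A^n$ are bounded on $\mathcal Z$.

**(A3)** $A\Pi+B\Gamma=\Pi S$ and $C\Pi=Q^e$. With $W=[\Pi'\ \ \Gamma']'$, the pair $(W,S)$ is observable.

**(A4)** All eigenvalues of $S$ have modulus one. Its Jordan blocks are arbitrary.

**Remark 1:** The second part of (A2) is void when $A$ is invertible. In general, bounded inputs make this distance bounded after $n$ steps, so the bound can be added to $\mathcal Z$ without losing any reference. Unobservable modes of $(W,S)$ produce no steady-state motion and can be removed. As in [1], decaying reference modes are omitted.

A reference is *tracked* if (2) holds and $w(t)-Wr(t)\to0$. This implies $e(t)\to0$. The set of *admissible* references is

$$\mathcal R=\{r\mid WS^tr\in\mathcal Z\ \text{for all sufficiently large }t\}.$$

It is convex, contains $0$, and satisfies $S\mathcal R=\mathcal R$ under (A4). If any controller tracks $S^tr$, then $\limsup_t h_i'WS^tr\le1$ for all $i$, so $\sigma r\in\mathcal R$ for every $\sigma\in(0,1)$. Our objective is therefore a controller that satisfies (2) for every signal $r(\cdot)$ and tracks nearly all of $\mathcal R$ after the last switch.

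Two preliminary facts are needed.

**Lemma 1** (Hoffman [18]): For every matrix $G$ there is $H>0$ with the following property. For all $z$ and all $g$ such that $\{y\mid Gy\le g\}$ is nonempty, the 1-norm distance from $z$ to this set is at most $H\max\{0,\max_i(Gz-g)_i\}$.

**Lemma 2:** Let $E_{\rm u}$ be the spectral projector of $A$ for the eigenvalues outside the unit circle. Under (A2), there is $\kappa_{\rm u}$ such that $\|E_{\rm u}x(t)\|\le\kappa_{\rm u}$ along every polynomially bounded solution of (1) and (2).

*Proof:* On the range of $E_{\rm u}$, the powers $A^{-j}$ decay exponentially. Polynomial boundedness therefore gives $E_{\rm u}x(t)=-\sum_{j\ge0}A^{-j-1}E_{\rm u}Bu(t+j)$, and $u$ is bounded. ∎

## III. MPC Controller for Tracking

### A. Error Dynamics

Write $S=S_0U=US_0$, where $S_0$ is diagonalizable over $\mathbb C$ and $\Delta=U-I$ is nilpotent. Fix $\nu\ge1$ with $\Delta^\nu=0$. The matrices $S_0^{\pm1}$ and $U^{\pm1}$ are real polynomials in $S$. By (A4), the powers $S_0^t$, $t\in\mathbb Z$, are bounded.

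The *envelope* of the reference is $\rho(t)=S_0^{-t}r(t)$. Between switches it satisfies $\rho(t+1)=U\rho(t)$. It is then a polynomial in $t$, and $\Delta^j\rho$ is its $j$th forward difference.

Fix a horizon $N\ge1$. The decision variables at time $t$ are the inputs $u_0,\dots,u_{N-1}$ and an artificial envelope $\bar\rho\in\mathbb R^q$. They determine

$$x_0=x(t),\qquad x_{k+1}=Ax_k+Bu_k,\qquad \bar r_k=S^kS_0^t\bar\rho .$$

By (A3), the errors $\bar x_k=x_k-\Pi\bar r_k$ and $\bar u_k=u_k-\Gamma\bar r_k$ satisfy

$$\bar x_{k+1}=A\bar x_k+B\bar u_k. \tag{4}$$

### B. Cost Function

Take $Q,R\succ0$, and let $P$ solve $A_{\rm cl}'PA_{\rm cl}-P+Q+K'RK=0$. The cost is $J=J_x+J_r$, where

$$J_x=\sum_{k=0}^{N-1}\left(\|\bar x_k\|_Q^2+\|\bar u_k\|_R^2\right)+\|\bar x_N\|_P^2,$$

$$J_r=\sum_{j=0}^{\nu-1}\gamma_j\phi_j,\qquad \phi_j=\|\Delta^j(\bar\rho-\rho(t))\|_1. \tag{5}$$

The positive weights $\gamma_j$ are specified in Section III-D. The offset cost $J_r$ is not invariant under the reference dynamics. In place of invariance we use the implication

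$$\Delta^{j+1}y=0\quad\Longrightarrow\quad\Delta^{j+1}Uy=0,\quad\Delta^jUy=\Delta^jy. \tag{6}$$

Thus each difference becomes invariant once the higher ones vanish.

### C. Terminal Constraint

Fix $\sigma\in(0,1)$. The terminal constraint uses two sets.

**(A5)** $\Omega$ is a bounded polytope containing $0$, with $[I\ \ K']'\Omega\subseteq(1-\sigma)\mathcal Z$ and $A_{\rm cl}\Omega+2\eta\mathbb B\subseteq\Omega$ for some $\eta>0$.

**(A6)** $\mathcal P$ is a polyhedron containing $0$, with $U\mathcal P\subseteq\mathcal P$ and $WS_0^k\mathcal P\subseteq\sigma\mathcal Z$ for all $k\ge0$.

Every Schur matrix has a contractive polytope with the origin in its interior [20], and a small multiple of it satisfies (A5). The set $\mathcal P$ is constructed in Section IV.

### D. Proposed MPC Controller

The controller applies $u(t)=u_0^*$, where the star denotes any minimizer of the convex quadratic program

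$$\mathbb{QP}:\quad\min J\quad\text{s.t.}\quad(x_k,u_k)\in\mathcal Z\ \ (0\le k<N),\quad\bar\rho\in\mathcal P,\quad\bar x_N\in\Omega .$$

The constraints do not involve $r(t)$, and they are feasible at $x(t)=0$. Time enters only through the bounded matrix $S_0^t$. For polynomial references, $S_0=I$ and the program is time invariant.

**Lemma 3:** Under (A1)–(A6), there are positive constants $\bar J,\bar d,b,L$, independent of $t$, $x(t)$ and $r(t)$, with the following properties.

(i) At every feasible point, $J_x\le\bar J$.

(ii) The artificial envelopes of any two feasible points of the same program differ by at most $\bar d$ in the 1-norm.

(iii) With the inputs fixed, changing $\bar\rho$ by $\delta$ moves $\bar x_N$ by at most $b\|\delta\|_1$. If the original point is feasible and $\|\delta\|_1\le\bar d$, then $J_x$ changes by at most $L\|\delta\|_1$.

*Proof:* At a feasible point, (A6) gives $W\bar r_k=WS_0^{t+k}U^k\bar\rho\in\mathcal Z$ for all $k\ge0$. By (A2), the $\bar u_k$ and the distance from $\bar x_0$ to $\operatorname{im}A^n$ are bounded. Since $\bar x_N\in\Omega$, (4) bounds $A^N\bar x_0$. The matrix $A$ is invertible on $\operatorname{im}A^n$, so $\bar x_0$ is bounded. This proves (i).

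Let $y$ be the difference between the values of $\bar r_0$ at two feasible points. We have just shown that $\Pi y$ and all $\Gamma S^ky$ are bounded. The regulator equations then bound $WS^ky$ for $k<q$, and observability bounds $y$. Boundedness of $S_0^{-t}$ gives (ii).

Part (iii) follows because $S_0^t$ is bounded and $J_x$ is quadratic in the bounded errors. ∎

In particular, a nonempty feasible set is compact, so a minimizer exists. For $0\le j<\nu$ and $a\ge0$, define

$$\mathcal P_j(\rho,a)=\{y\in\mathcal P\mid\Delta^{j+1}(y-\rho)=0,\ \|\Delta^j(y-\rho)\|_1\le a\}.$$

The parameters $\rho$ and $a$ enter only the right-hand sides of the inequalities that describe this polyhedron. Lemma 1 therefore gives a single constant $H$ such that

$$\operatorname{dist}_1\big(y,\mathcal P_j(\rho,a)\big)\le H\max\{0,\|\Delta^j(y-\rho)\|_1-a\} \tag{7}$$

whenever $y\in\mathcal P$, $\Delta^{j+1}(y-\rho)=0$ and $\mathcal P_j(\rho,a)\ne\emptyset$. The weights are chosen in increasing order of $j$.

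**(A7)** With $\Lambda_j=\sum_{i<j}\gamma_i\|\Delta^i\|_1$,

$$\gamma_j>H\left(L+\Lambda_j+\frac b\eta(\bar J+\bar d\Lambda_j)\right),\qquad0\le j<\nu .$$

For example, $\gamma_j=\gamma^{j+1}$ works for every sufficiently large $\gamma$.

Call a feasible point *interior* if $\bar x_N+\eta\mathbb B\subseteq\Omega$. The next lemma shows that the minimizer respects the order of priorities.

**Lemma 4:** Let (A1)–(A7) hold. If some interior point has its artificial envelope in $\mathcal P_j(\rho(t),a)$, then so does every minimizer.

*Proof:* Write $\rho=\rho(t)$. Let $z^\dagger$ be the interior point and $z^*$ a minimizer. We use downward induction on $j$.

First, $\Delta^{j+1}(\bar\rho^*-\rho)=0$. This is trivial for $j=\nu-1$. For smaller $j$ it follows from the induction hypothesis, because $\bar\rho^\dagger\in\mathcal P_{j+1}(\rho,0)$.

Suppose that $\phi_j(z^*)=a+s$ with $s>0$. Form $\hat z$ from $z^*$ by replacing $\bar\rho^*$ with a nearest point of $\mathcal P_j(\rho,a)$. By (7) and Lemma 3(ii), the envelope moves by at most $\min\{Hs,\bar d\}$. The convex function $G=J_x+\sum_{i<j}\gamma_i\phi_i$ therefore satisfies

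$$G(\hat z)\le G(z^*)+(L+\Lambda_j)Hs,\qquad G(z^\dagger)\le G(z^*)+\bar J+\bar d\Lambda_j .$$

The point $\hat z$ can violate only the constraint $\bar x_N\in\Omega$. Its terminal error is $\bar x_N^*+\xi$ with $\|\xi\|\le bHs$. Put $\alpha=\min\{1,bHs/\eta\}$ and $z=(1-\alpha)\hat z+\alpha z^\dagger$. The terminal error of $z$ is

$$(1-\alpha)\bar x_N^*+\alpha\left(\bar x_N^\dagger+\frac{1-\alpha}{\alpha}\xi\right).$$

It lies in $\Omega$, because $(1-\alpha)\|\xi\|/\alpha\le\eta$. Hence $z$ is feasible, and its envelope belongs to $\mathcal P_j(\rho,a)$. By (A7),

$$J(z)\le G(z^*)+(L+\Lambda_j)Hs+\alpha(\bar J+\bar d\Lambda_j)+\gamma_ja<G(z^*)+\gamma_j(a+s)=J(z^*).$$

This contradicts optimality. ∎

Let $e_r(t)=\bar\rho^*(t)-\rho(t)$ and $\tilde x(t)=x(t)-\Pi r(t)$.

**Theorem 1:** Let (A1)–(A7) hold, and let $\mathbb{QP}$ be feasible at $t=0$. Put $\varepsilon=\eta/b$. There are $\kappa>0$ and $\vartheta\in(0,1)$ such that the following statements hold.

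(i) *(Recursive feasibility.)* For every signal $r(\cdot)$, $\mathbb{QP}$ remains feasible and (2) holds at all times.

(ii) *(Exactness.)* Suppose $\rho(t)\in\mathcal P$. If $\tilde x(t)\in\Omega$, or if $\|\rho(t)-U\bar\rho^*(t-1)\|_1\le\varepsilon$, then $e_r(t)=0$.

(iii) *(Convergence.)* Suppose $\rho(t_0)\in\mathcal P$ and no switch occurs after $t_0$. Then $e_r$ reaches zero at a first time $t_1\ge t_0$ and stays zero. Moreover,

$$t_1-t_0\le\kappa\,(1+\|e_r(t_0)\|_1)^{2^{\nu-1}}, \tag{8}$$

$$\|w(t)-Wr(t)\|\le\kappa\,\vartheta^{\,t-t_1}\min\{1,\|\tilde x(t_1)\|\},\qquad t\ge t_1. \tag{9}$$

(iv) *(Inadmissible references.)* Suppose the switches stop, and $\|r(t)-r^\circ(t)\|=O(t^d)$ for an integer $d\ge0$ and a solution $r^\circ$ of (3) whose envelope enters $\mathcal P$. Then $\|w(t)-Wr(t)\|=O(t^d)$.

*Proof:* (i) Shift the optimal inputs and append $K\bar x_N^*+\Gamma\bar r_N^*$. The appended state-input pair is

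$$W\bar r_N^*+[I\ \ K']'\bar x_N^*\in\sigma\mathcal Z+(1-\sigma)\mathcal Z=\mathcal Z .$$

With the envelope $U\bar\rho^*(t)$, the terminal error at time $t+1$ is $A_{\rm cl}\bar x_N^*$. By (A5) and Lemma 3(iii), the shifted inputs form an interior point together with any envelope satisfying

$$\bar\rho^\dagger\in\mathcal P,\qquad\|\bar\rho^\dagger-U\bar\rho^*(t)\|_1\le\varepsilon. \tag{10}$$

By (A6), $U\bar\rho^*(t)$ is such an envelope.

(ii) If $\tilde x(t)\in\Omega$, the choice $\bar\rho=\rho(t)$, $\bar u_k=K\bar x_k$ is an interior point of cost $\|\tilde x(t)\|_P^2$. In the other case, (10) supplies an interior point with $\bar\rho=\rho(t)$. Apply Lemma 4 with $j=a=0$.

For (iii) and (iv), we first derive two inequalities for $\phi_j(t)=\|\Delta^je_r(t)\|_1$. In (iii), take $r^\circ=r$ and $d=0$. In (iv), we may assume $d<\nu$. Consider times after the last switch at which the envelope $\rho^\circ$ lies in $\mathcal P$. The growth assumption gives $\Delta^{d+1}(\rho^\circ-\rho)=0$. For $j\ge d$, the numbers $a_j=\|\Delta^j(\rho^\circ-\rho)\|_1$ are thus constant in time, and $a_j=0$ for $j>d$.

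Let $j\ge d$, and suppose $\Delta^{j+1}e_r(t)=0$. By (6), the envelope $U\bar\rho^*(t)$ has the same value of $\phi_j$ at time $t+1$, and its higher differences vanish. The set $\mathcal P_j(\rho(t+1),a_j)$ contains $\rho^\circ(t+1)$. By (7), it has a point within distance $H\max\{0,\phi_j(t)-a_j\}$ of $U\bar\rho^*(t)$. Move from $U\bar\rho^*(t)$ toward that point by distance $\varepsilon$, stopping if it is reached. The resulting envelope satisfies (10). Convexity of $\phi_j$ and Lemma 4 give

$$\Delta^{j+1}e_r(t+1)=0,\qquad\phi_j(t+1)\le\max\{a_j,\ \phi_j(t)-\varepsilon/H\}. \tag{11}$$

Next, both $U\bar\rho^*(t)$ and $\bar\rho^*(t+1)$ belong to feasible points at time $t+1$. Lemma 3(ii) gives, with $\phi_\nu=0$,

$$\phi_i(t+1)\le\phi_i(t)+\phi_{i+1}(t)+\bar d\,\|\Delta^i\|_1,\qquad0\le i<\nu. \tag{12}$$

(iii) Here all $a_j=0$. By (11), the quantities $\phi_{\nu-1},\dots,\phi_0$ reach zero one after another and stay there. When the phase for $\phi_j$ begins, put

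$$\beta_j=1+\max_{i\le j}\phi_i^{1/(j-i+1)}.$$

This phase lasts at most $\kappa\beta_j$ steps, during which $\phi_j\le\beta_j$. Downward induction in (12) gives $\phi_i\le\kappa\beta_j^{\,j-i+1}$ throughout the phase. Hence $\beta_{j-1}\le\kappa\beta_j^2$. Since $\beta_{\nu-1}\le\kappa(1+\|e_r(t_0)\|_1)$, this proves (8).

For $t\ge t_1$ the offset cost is zero, and the shifted solution gives

$$J^*(t+1)\le J^*(t)-\|\tilde x(t)\|_Q^2 .$$

We have $J^*\le\bar J$, and $J^*\le\|\tilde x\|_P^2$ when $\tilde x\in\Omega$. As $\Omega\supseteq2\eta\mathbb B$, it follows that $J^*\le\kappa\min\{1,\|\tilde x\|^2\}$. Thus $J^*$ decays geometrically. Since $Q,R\succ0$, (9) follows.

(iv) By (11), after finitely many steps $\phi_j=0$ for $j>d$ and $\phi_d\le a_d$. Then (12) gives $\phi_0(t)=O(t^d)$. Finally, $w-Wr=(\bar x_0^*,\bar u_0^*)+WS_0^te_r$, and the first term is bounded by Lemma 3(i). ∎

## IV. Trackable References and Initial States

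By Theorem 1, a reference is tracked as soon as its envelope enters $\mathcal P$. It remains to construct a polyhedron that nearly all admissible envelopes eventually enter.

The set $\mathcal R$ itself is not a usable constraint. Membership in it is an ultimate positivity problem for linear recurrences, and deciding such problems already at order six would settle open questions in Diophantine approximation [19].

For each constraint $i$, define the following sequences in $k\ge0$, which depend affinely on $\rho$:

$$c_{i0}(\rho)(k)=\sigma-h_i'WS_0^k\rho,\qquad c_{ij}(\rho)(k)=-h_i'WS_0^k\Delta^j\rho\quad(j\ge1).$$

They vanish for $j\ge\nu$. Expanding $U^t=(I+\Delta)^t$ gives

$$c_{ij}(U^t\rho)=\sum_{a\ge0}\binom ta c_{i,j+a}(\rho). \tag{13}$$

Let $\mathcal K$ be a polyhedral cone of nonnegative sequences that contains the constant sequence $1$. Put

$$\mathcal P=\{\rho\mid c_{ij}(\rho)\in\mathcal K\ \text{for all }i,j\}. \tag{14}$$

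This polyhedron satisfies (A6). It contains $0$, it is invariant under $U$ by (13), and $c_{i0}\ge0$ gives $WS_0^k\mathcal P\subseteq\sigma\mathcal Z$.

### A. Periodic Case

Suppose $S_0^{k_0}=I$. This covers polynomials with periodic coefficients. Let $\mathcal K$ consist of all nonnegative $k_0$-periodic sequences.

**Lemma 5:** If $r\in\sigma\mathcal R$, then $U^tr\in\mathcal P$ for all sufficiently large $t$.

*Proof:* Fix $i$ and $k$. The polynomial $p(t)=c_{i0}(U^tr)(k)$ equals $\sigma-h_i'WS^tr$ when $t\equiv k\pmod{k_0}$. It is nonnegative for all large such $t$, so it is zero or has a positive leading coefficient. All its forward differences are therefore eventually nonnegative. By (13), these differences are the $c_{ij}(U^tr)(k)$. ∎

### B. Non-periodic Case

For general $S_0$, let $\mathcal T$ be the real span of the sequences $\operatorname{Re}\lambda^k$ and $\operatorname{Im}\lambda^k$, where $\lambda\ne1$ ranges over the eigenvalues of $S$. Every $c_{ij}(\rho)$ has the form $a+g$ with $a\in\mathbb R$ and $g\in\mathcal T$.

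If $a+g\ge0$, then each Fourier coefficient of $g$ has modulus at most $a$, because it is the Cesàro mean of $(a+g(k))\lambda^{-k}$. Hence

$$\mathcal B=\{g\in\mathcal T\mid1+g(k)\ge0\ \text{for all }k\ge0\}$$

is a compact convex neighborhood of $0$ in $\mathcal T$. Choose a polytope $\mathcal B_\sigma\subseteq\mathcal B$ whose interior contains $\sigma\mathcal B$, and set

$$\mathcal K=\{a(1+g)\mid a\ge0,\ g\in\mathcal B_\sigma\}.$$

Let $E$ be the spectral projector of $S$ for the eigenvalue $1$, with $E=0$ if there is none. Define

$$D_\sigma=\sigma E+\sigma^2(I-E).$$

This matrix shrinks the oscillating part of a reference slightly more than the polynomial part. It tends to $I$ as $\sigma\to1$.

**Lemma 6:** If $r\in\mathcal R$, then $U^tD_\sigma r\in\mathcal P$ for all sufficiently large $t$.

*Proof:* Fix $i$ and expand the slack of this constraint as

$$1-h_i'WS^tr=\sum_{j<\nu}\binom tj\big(a_j+g_j(t)\big),\qquad a_j\in\mathbb R,\ g_j\in\mathcal T .$$

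The constants $a_j$ come from $1$ and $Er$, while the $g_j$ come from $(I-E)r$. Consequently,

$$c_{ij}(D_\sigma r)=\sigma(a_j+\sigma g_j).$$

If all these sequences vanish, there is nothing to prove. Otherwise, let $d$ be the largest index for which $a_d+g_d$ is not the zero sequence. Dividing the slack by $\binom td$ gives $\liminf_t(a_d+g_d(t))\ge0$.

Since $S_0$ generates a bounded group, there are $t_s\to\infty$ with $S_0^{t_s}\to I$. Thus, for every $k$,

$$a_d+g_d(k)=\lim_s\big(a_d+g_d(k+t_s)\big)\ge0 .$$

The Fourier bound gives $a_d>0$, and $g_d/a_d\in\mathcal B$. Hence $c_{id}(D_\sigma r)$ lies in the interior of $\mathcal K$.

For $j\le d$, (13) shows that $c_{ij}(U^tD_\sigma r)/\binom t{d-j}$ converges to this interior point. For $j>d$, the sequence $c_{ij}(U^tD_\sigma r)$ is zero. All conditions in (14) therefore hold eventually. ∎

### C. The Growth Threshold

**Theorem 2:** Let (A1)–(A3) hold.

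(i) Suppose (A4) holds. For any $\sigma\in(0,1)$ and $N\ge1$, build $\mathbb{QP}$ from (A5), (A7) and Section IV-B. From every feasible initial state, including the origin, the controller satisfies (2) for every signal $r(\cdot)$. It tracks every reference that lies in $D_\sigma\mathcal R$ after its last switch. Each point in the relative interior of $\mathcal R$ belongs to $D_\sigma\mathcal R$ for all $\sigma$ close enough to one. If $S_0$ is periodic, the construction of Section IV-A tracks $\sigma\mathcal R$.

(ii) Let $S$ be arbitrary, and suppose $S^tr$ is not polynomially bounded for some $r\in\mathcal R$. Fix any $\theta>0$ and any initial state. No causal controller tracks both $\theta S^tr$ and all references obtained from it by one switch to zero.

*Proof:* (i) The set $D_\sigma\mathcal R$ is invariant under $S^{\pm1}$. After the last switch we can therefore write $r(t)=S^tr_0$ with $r_0\in D_\sigma\mathcal R$, so that $\rho(t)=U^tr_0$. Lemma 6 and Theorem 1 give the feasibility and tracking claims. Lemma 5 gives the periodic version in the same way.

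The affine hull of $\mathcal R$ is an $S$-invariant subspace. It is thus invariant under $D_\sigma^{-1}$, which is a polynomial in $S$. Since $D_\sigma^{-1}r\to r$, the claim on the relative interior follows.

(ii) By (A2), $\Gamma S^tr$ is bounded. By observability, $\Pi S^tr$ is not polynomially bounded. It solves (1) with a bounded input, so $(I-E_{\rm u})\Pi S^tr$ is polynomially bounded. Hence $E_{\rm u}\Pi S^tr$ is unbounded.

A controller that tracks $\theta S^tr$ must therefore reach a time $t_s$ with $\|E_{\rm u}x(t_s)\|>\kappa_{\rm u}$. By causality, it reaches the same state when the reference switches to zero at $t_s$. By Lemma 2, no continuation satisfying (2) is bounded. ∎

**Remark 2:** The two cases cover every exosystem without decaying modes. If (ii) does not apply, then $\mathcal R$ lies in the spectral subspace for the unit circle. Part (i) applies to the restriction of $S$ to that subspace, with $r(t)$ replaced by its spectral projection.

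### D. Two-Sided Constraints

The constraints are *two-sided* if $\mathcal Z=\mathcal Z_0+(\mathcal L\times\{0\})$ for a bounded polytope $\mathcal Z_0$ and a subspace $\mathcal L$. A typical case has bounded velocities and inputs but free positions.

Let $\mathcal V$ be the largest $A$-invariant subspace of $\mathcal L$. Let

$$\mathcal N=\{\rho\mid WS^t\rho\in\mathcal L\times\{0\}\ \text{for all }t\ge0\}$$

be the subspace of references that the constraints do not see. It is invariant under all polynomials in $S$, and (14) gives $\mathcal P+\mathcal N=\mathcal P$. On $\mathcal N$ we have $\Gamma=0$ and $A\Pi=\Pi S$, so $\Pi$ is injective there by observability.

**(A8)** The constraints are two-sided, and $\mathcal V=\Pi\mathcal N\oplus E_{\rm u}\mathcal V$.

The second part of (A8) is a normalization. Stable modes in $\mathcal V$ can be factored out of the plant, since they do not affect the constraints and their errors converge once the other errors do. Modes of $\mathcal V$ on the unit circle can be appended to the exosystem with $\Gamma=0$, after which unobservable modes are removed.

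Let $\mathcal X_{\max}$ be the set of initial states of polynomially bounded solutions of (1) and (2). Under (A4), no controller tracks any reference from a state outside $\mathcal X_{\max}$.

**Theorem 3:** Let (A1)–(A8) hold, with $\mathcal P$ given by (14).

(i) For every sufficiently large fixed $N$, $\mathbb{QP}$ is feasible on all of $\sigma\mathcal X_{\max}$.

(ii) Suppose the plant is in the steady state of one reference when a switch occurs, and both the old and the new envelope lie in $\mathcal P$. Let $T^*$ be the least number of steps in which any input satisfying (2) can bring $\tilde x$ into $\Omega$. With the prefilter (16)–(17), the controller keeps $\tilde x$ in $\Omega$ after at most $\kappa(1+T^*)$ steps, and the error then decays exponentially.

*Proof:* Consider a polynomially bounded solution of (1) and (2). Since the inputs are bounded, $A^jx(t)$ is at bounded distance from $\mathcal L$ for $0\le j<n$. Hence $x(t)$ is at bounded distance from $\mathcal V$. Lemma 2 and (A8) then give

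$$x(t)=v(t)+s(t),\qquad v(t)\in\Pi\mathcal N,\quad\|s(t)\|\le\kappa. \tag{15}$$

(i) Put $\alpha_k=\sigma(1-k/N)$. Starting from $\xi_0=y_0=0$, define

$$\xi_{k+1}=A_{\rm cl}\xi_k+\tfrac\sigma Ns(k+1),\qquad y_{k+1}=Ay_k+\tfrac\sigma Nv(k+1).$$

Then $x_k=\alpha_kx(k)+\xi_k+y_k$ and $u_k=\alpha_ku(k)+K\xi_k$ solve (1) from $\sigma x(0)$. We have $y_k\in\Pi\mathcal N$ and $\|\xi_k\|\le\kappa/N$, with $\kappa$ independent of $N$. For large $N$, it follows that $\xi_k\in\Omega$ and

$$(x_k,u_k)\in\sigma\mathcal Z+(1-\sigma)\mathcal Z+(\mathcal L\times\{0\})=\mathcal Z .$$

Choose $\bar\rho\in\mathcal N\subseteq\mathcal P$ with $\Pi\bar r_N=y_N$. Then $\bar x_N=\xi_N\in\Omega$, so this point is feasible.

(ii) The estimates below are uniform over powers of $S_0$, so we place the switch at time $0$. Let $\rho(t)$ be the new envelope and $\rho(t)+g(t)$ the continuation of the old one. Let $F$ be the orthogonal projector onto $\mathcal N$.

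For $y\in\mathcal P$, each $WS^ky$ with $k<q$ is at bounded distance from $\mathcal L\times\{0\}$. Hence $y$ is at bounded distance from $\mathcal N$. We can therefore fix $M$, independent of the references, such that $\|(I-F)g(t)\|_1\le M\varepsilon$ for all $t$.

The prefilter gives $\mathbb{QP}$ the envelope $\rho+\hat e$ in place of $\rho$. In its first phase,

$$\hat e(0)=g(0),\qquad\hat e(t+1)=U\hat e(t)-\tfrac1M(I-F)g(t+1),\quad0\le t<M. \tag{16}$$

Modulo $\mathcal N$, we have $\hat e(t)=(1-t/M)g(t)$. Thus $\rho+\hat e\in\mathcal P$ and $\hat e(M)\in\mathcal N$. Also $\hat e(M)=g(M)+O(1)$.

In the second phase, $U$ denotes its restriction to $\mathcal N$, in an orthonormal basis. For $1\le k\le\tau$, set $\hat e(M+k)=U\hat e(M+k-1)+\delta_k$, where

$$\delta_k=-(U^{-k})'\Big(\sum_{j=1}^\tau U^{-j}(U^{-j})'\Big)^{-1}\hat e(M). \tag{17}$$

These jumps minimize $\sum_k\|\delta_k\|^2$ subject to $\hat e(M+\tau)=0$. Take the least $\tau$ for which all $\|\delta_k\|_1\le\varepsilon$, and keep $\hat e=0$ afterwards. By Theorem 1(ii), $\bar\rho^*=\rho+\hat e$ at every step. In view of (9), it remains to prove $\tau\le\kappa(1+T^*)$.

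Take a time-optimal input and continue it with $u=\Gamma r+K\tilde x$. Apply (15) to this trajectory and to the new steady state. This gives

$$\tilde x(t)=\Pi S_0^tz(t)+O(1),\qquad z(t)\in\mathcal N,$$

where we may take $z(t)=0$ for $t\ge T^*$. The inputs are bounded and $\Pi$ is injective on $\mathcal N$, so

$$z(t+1)=Uz(t)+O(1),\qquad z(0)=g(0)+O(1).$$

In particular, $z(M)=\hat e(M)+O(1)$. The sequence $\hat e(M),z(M+1),z(M+2),\dots$ therefore reaches zero using at most $T^*+1$ bounded jumps. By minimality, (17) satisfies $\sum_k\|\delta_k\|^2\le\kappa(1+T^*)$ for every $\tau>T^*$.

Finally, $\delta_k$ is a polynomial in $k$ of degree less than $\nu$. Such polynomials satisfy

$$\max_{1\le k\le\tau}\|\delta_k\|^2\le\frac\kappa\tau\sum_{k=1}^\tau\|\delta_k\|^2 .$$

For large $\tau$, this follows by rescaling to $[0,1]$ and using convergence of Riemann sums and equivalence of norms in finite dimension. For bounded $\tau$ it is immediate. Hence all jumps are small enough once $\tau$ exceeds a constant multiple of $1+T^*$. ∎

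**Remark 3:** Suppose only the inputs are constrained and $A$ has its spectrum on the unit circle. Take $S=A$, $\Pi=I$, $\Gamma=0$, $\mathcal P=\mathbb R^n$ and $r=0$. Zero inputs with $\bar r_0=x(t)$ are always feasible. Theorem 1 then gives global asymptotic stability for every fixed horizon $N\ge1$, whatever the Jordan structure of $A$.

## V. Examples

### A. Ramps Near a Wall

Consider $p^+=p+v$, $v^+=v+u$, with $|u|\le1$, $|v|\le1$ and $p\ge-1$. Ramps are generated by $S=A$, with $\Pi=I$ and $\Gamma=0$. The admissible set is

$$\mathcal R=\{0<v_r\le1\}\cup\{v_r=0,\ p_r\ge-1\}.$$

Formulas (14) and (5) become

$$\mathcal P=\{\bar p\ge-\sigma,\ 0\le\bar v\le\sigma\},\qquad J_r=\gamma_0|\bar p-p_r|+(\gamma_0+\gamma_1)|\bar v-v_r| .$$

The controller tracks all of $\sigma\mathcal R$. For a reference in $\mathcal P$, (11) matches the slope in a bounded number of steps. It then matches the position in a time proportional to the distance, which is the optimal order under a velocity limit.

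Some shrinkage of $\mathcal R$ is unavoidable. The ramp $p_r(t)=1+t$ is admissible, but no controller starting from the origin can catch it.

### B. Parabolas and Quadratic Offset Costs

Consider the triple integrator with $|u|\le1$ and

$$S=A=\begin{bmatrix}1&1&0\\0&1&1\\0&0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad\Pi=I,\quad\Gamma=0,\quad\mathcal P=\mathbb R^3 .$$

By Theorem 1, the proposed controller tracks every parabola from every initial state.

No decreasing function of at least linear and at most quadratic growth can prove this. From $\tilde x=(0,0,s)$, with $s$ a large integer, every admissible input gives $\tilde x_1(s)\ge s\binom s2-\binom s3$. Such a function would start at order at most $s^2$ and reach order at least $s^3$.

With a quadratic offset cost, convergence itself generally fails.

**Lemma 7:** In this example, replace $J_r$ by $\|\bar\rho-\rho\|_T^2$, where $T\succ0$ and $T_{11}-T_{12}+T_{13}\ne0$. For every $N\ge1$, all tracking weights and every nonempty compact terminal set $\Omega$, some initial error produces an unbounded $\tilde x$.

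*Proof:* The feasible points are parametrized by $(u_0,\dots,u_{N-1},\bar x_N)\in[-1,1]^N\times\Omega$, with

$$\bar\rho-\rho=\tilde x-A^{-N}\bar x_N+\sum_{k=0}^{N-1}A^{-k-1}Bu_k .$$

Put $f=TA^{-1}B$ and $z=f'\tilde x$. Then $f_1=T_{11}-T_{12}+T_{13}\ne0$, and $\partial J/\partial u_0=2z+O(1)$. Hence there is $c>0$ such that $u=-\operatorname{sign}z$ whenever $|z|>c$.

Let $\nabla$ denote the forward difference in time. Then $\nabla^3z=f_1u+f_2\nabla u+f_3\nabla^2u$. Its modulus is bounded by a constant $\beta$, and it equals $-f_1$ when $z(t),z(t+1),z(t+2)>c$.

Since $f_1\ne0$, we can choose the initial error so that

$$z(0)>c,\qquad\nabla z(0)\ge0,\qquad a:=\nabla^2z(0)\ge2c+6\beta .$$

Up to and including the first time $s$ with $z(s)\le c$,

$$z(t)=z(0)+t\nabla z(0)+a\binom t2-f_1\binom t3 .$$

If $f_1<0$, there is no such time and $z\to\infty$.

If $f_1>0$, then $z(s)<z(0)$ implies $f_1(s-2)>3a$. Thus $\nabla^2z(s-2)<-2a$, and also $\nabla z(s-1)<0$. The bound on $\nabla^3z$ now gives

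$$z(s+1)<-c,\qquad\nabla z(s+1)<0,\qquad\nabla^2z(s+1)<-2a+3\beta\le-\tfrac32a .$$

These are the initial conditions with the signs reversed and $a$ enlarged by a factor of at least $3/2$. Repeating the argument shows that $z$ is unbounded. ∎

## VI. Conclusion

For stabilizable linear plants with bounded inputs and polyhedral constraints, polynomial growth is the exact limit of tracking under reference switches. Within that limit, a quadratic program of fixed size tracks all admissible references, up to an arbitrarily small prescribed shrinkage. An ordering of finite differences replaces the invariant offset weight, and a polyhedron that references eventually enter replaces the maximal admissible set.

The weights in (A7) and the time bound (8) are not claimed to be sharp. The nearly maximal domain and the optimal order of the switching time are proved only for two-sided constraints, and their extension to one-sided constraints remains open.
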